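# Sharp Bounds on the Level Sets of the Gaussian Chirplet Transform

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much of the continuous dictionary of complex Gaussian chirps can be correlated with a single signal. Volume is measured so that the usual sampling of the dictionary is uniform. For every unit signal in $L^2(\mathbb R)$ and every $0<\lambda<1$, the atoms that capture more than a fraction $\lambda$ of the energy fill a volume of at most $\frac29(\lambda^{-3}-1)-\frac23\log(1/\lambda)$. Equality at one threshold forces the signal to be a Gaussian chirp. We deduce the sharp $L^p$ bound of the chirplet transform for every real $p>6$, its optimal concentration on sets of given volume, and a bound on the number of good atoms in the sampled dictionary. The chirp parameter is essential: in the continuous multiscale Gabor dictionary, no Gabor atom maximizes the $L^p$ norm for any $2<p<\infty$.**

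***Index Terms*—Chirp modulation, coherent states, matching pursuit, redundant systems, time–frequency analysis, uncertainty principle.**

## I. INTRODUCTION

A matching pursuit [1] repeatedly searches a redundant dictionary for an atom that is well correlated with a residual. When the instantaneous frequency varies, a natural choice is the dictionary $\mathcal D^+$ of Gaussian chirps [2], [3]

$$g_\gamma(t)=\frac1{\sqrt s}\,g\Big(\frac{t-u}{s}\Big)\exp\Big[i\Big(\xi(t-u)+\frac c2(t-u)^2\Big)\Big],\tag{1}$$

where $g(t)=\pi^{-1/4}e^{-t^2/2}$ and $\gamma=(s,u,\xi,c)\in(0,\infty)\times\mathbb R^3$. Gribonval [4] sampled these four parameters uniformly, counted $\mathcal O(N^2)$ atoms for an $N$-point signal, and showed how to locate a good atom without examining them all.

This suggests a second counting problem. *How many atoms can be good for the same signal, and which signal has the most?*

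For smaller dictionaries, related problems have sharp solutions. With one Gaussian window, Lieb [5], [6] proved that the window itself maximizes the $L^p$ norms, $p\ge2$, of the windowed Fourier transform. Lieb and Solovej [7] extended this to convex functions of the spectrogram, and Nicola and Tilli [8] found the optimal concentration on a set of given area. Kulikov [9] treated the Bergman and Hardy spaces of the disc; see also [10]. Kalaj [11] has announced an extension to the complex ball. These last works rest on isoperimetric inequalities in the parameter space, and they do not cover $\mathcal D^+$.

For more general families of atoms, the standard tool is to take tensor powers of the signal, which handles even exponents [12], [13]. The same idea gives the sharp Strichartz inequality of Foschi [14] and of Hundertmark and Zharnitsky [15]. It also underlies recent work on testing and estimating Gaussian quantum states [16], [17].

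Here we show that, in $\mathcal D^+$, a Gaussian chirp has the largest set of good atoms at *every* threshold. This is stronger than a comparison of $L^p$ norms or of convex functionals. The even exponents follow from the known tensor argument. Our contribution is an exact formula for the loss in that argument, in terms of one positive measure that does not depend on the exponent. Inverting this formula gives the level sets themselves.

Section II defines the volume, and Section III recalls the tensor argument. The main theorem is stated and proved in Section IV, and its consequences are drawn in Section V. Section VI compares the chirp dictionary with the Gabor dictionary.

## II. VOLUME IN THE DICTIONARY OF CHIRP ATOMS

### A. The Uniform Measure

For $a>1$ and positive steps $\Delta u,\Delta\xi,\Delta c$, the sampling used in [4] is

$$\Gamma^+=\{(a^j,\ na^j\Delta u,\ ma^{-j}\Delta\xi,\ la^{-2j}\Delta c):\ j,n,m,l\in\mathbb Z\}.$$

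All cells of this grid have the same volume for the measure

$$d\mu(\gamma)=\frac{s\,ds\,du\,d\xi\,dc}{4\pi^2}.\tag{2}$$

Let $U_\gamma f$ be the right-hand side of (1) with $f$ in place of $g$. The operator $U_\gamma$ is unitary on $L^2(\mathbb R)$. Up to a constant phase, $U_\gamma U_{\gamma'}=U_{\gamma\gamma'}$ for the group law

$$\gamma\gamma'=\big(ss',\ u+su',\ \xi+\xi'/s+csu',\ c+c'/s^2\big).\tag{3}$$

The map $\gamma'\mapsto\gamma\gamma'$ has Jacobian $1/s$, so it preserves $\mu$.

### B. Level Sets

Throughout, $x\in L^2(\mathbb R)$ and $\|x\|=1$. We write

$$E_x(\gamma)=|\langle x,g_\gamma\rangle|^2,\qquad V_x(\lambda)=\mu\{\gamma:E_x(\gamma)>\lambda\},\qquad \rho=\sup_\gamma E_x(\gamma).$$

The number $\rho\in(0,1]$ is the fraction of energy available to one exact step of pursuit. The function $V_x$ is nonincreasing and right-continuous, and it vanishes for $\lambda\ge\rho$. For $k>0$,

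$$\int E_x^k\,d\mu=k\int_0^1\lambda^{k-1}V_x(\lambda)\,d\lambda.\tag{4}$$

With a single window, the analog of $V_x$ has the same integral for every unit signal, by Plancherel's formula. One such curve therefore cannot lie below another unless they coincide. In $\mathcal D^+$ there is no such obstruction.

## III. STANDARD BOUND FOR EVEN EXPONENTS

Fix an integer $k\ge4$ and let $\mathbf 1=(1,\dots,1)\in\mathbb R^k$. Decompose $\mathbf t\in\mathbb R^k$ as

$$\mathbf t=y_0\mathbf 1/\sqrt k+y,\qquad y\perp\mathbf 1.$$

Let $P_\ell$ be the orthogonal projector of $L^2(\mathbb R^k)$ onto spherical harmonics of degree $\ell$ in the variable $y/|y|\in S^{k-2}$. With $x^{\otimes k}(\mathbf t)=x(t_1)\cdots x(t_k)$, set

$$p_{k,\ell}=\|P_\ell x^{\otimes k}\|^2,\qquad\text{so that}\qquad\sum_{\ell\ge0}p_{k,\ell}=1.$$

Let $h_0=g,h_1,h_2,\dots$ be the orthonormal Hermite functions. For $0\le q<1$, define the time–frequency filter

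$$A_{\gamma,q}f=\sum_{n\ge0}q^n\langle f,U_\gamma h_n\rangle\,U_\gamma h_n .$$

At $q=0$ (with $0^0=1$) it is the projector onto $g_\gamma$. For $q>0$ its quadratic form is a multiple of a smoothed Wigner–Ville distribution of the kind studied by Cahill and Glauber [18].

The next lemma is an instance of the orthogonality relations for square-integrable representations. Formulas of this type with $q=0$ are used in [13], [17]. Appendix A gives a direct proof.

*Lemma 1:* The operator $A_{\gamma,q}^{\otimes k}$ commutes with each $P_\ell$. For every $F\in L^2(\mathbb R^k)$,

$$\int\langle A_{\gamma,q}^{\otimes k}F,F\rangle\,d\mu(\gamma)=\frac{2}{k(1-q)(1-q^2)}\sum_{\ell\ge0}\frac{q^\ell\,\|P_\ell F\|^2}{2\ell+k-3}.\tag{5}$$

Taking $q=0$ and $F=x^{\otimes k}$ gives

$$\int E_x^k\,d\mu=\frac{2\,p_{k,0}}{k(k-3)}\le\frac2{k(k-3)}.\tag{6}$$

If $x$ is a chirp atom, then $x^{\otimes k}$ depends only on $y_0$ and $|y|$. In that case $p_{k,0}=1$ and equality holds.

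Inequalities between integer moments do not in general compare level sets, or even the other moments. We therefore need to compute the loss $1-p_{k,0}$.

## IV. THE LEVEL SET THEOREM

### A. Statement

For $0<\lambda<1$, define

$$V_\star(\lambda)=\frac29\Big(\frac1{\lambda^3}-1\Big)-\frac23\log\frac1\lambda .$$

This function decreases from $+\infty$ to $0$.

*Theorem 1:* Let $x\in L^2(\mathbb R)$ have unit norm. Then

$$V_x(\lambda)\le V_\star(\lambda),\qquad 0<\lambda<1.\tag{7}$$

If $x=e^{i\theta}g_\gamma$ for some $\theta$ and $\gamma$, equality holds for every $\lambda$. Otherwise, the inequality is strict for every $\lambda$. More precisely, for $0<\lambda<\rho$,

$$V_x(\lambda)\le V_\star(\lambda)-\frac23\int_\rho^1\Big(\frac1{\lambda^3}-\frac1{v^3}\Big)(1-v)^2\,dv\ \le\ \frac{5\rho}{3\lambda^3}.\tag{8}$$

The proof has three steps. We first express the angular energy of a tensor power through the uncertainty principle. We then apply this to all filtered versions of $x$ and integrate, which yields the loss in (6). Finally, we invert the resulting moment identity.

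### B. Angular Energy of a Tensor Power

For a nonzero Schwartz function $f$, let

$$\delta(f)=\frac{\det\operatorname{Gram}(f,\ tf,\ f')}{\|f\|^6}\ \ge0 .$$

The inequality $\delta(f)\ge0$ is the Robertson–Schrödinger form of the uncertainty principle.

*Lemma 2:* For every nonzero Schwartz function $f$ and every integer $k\ge4$,

$$\sum_{\ell\ge1}\ell(\ell+k-3)\,\|P_\ell f^{\otimes k}\|^2=(k-1)(k-2)\,\|f\|^{2k}\,\delta(f).\tag{9}$$

*Proof:* Put $F=f^{\otimes k}$, and let $\nabla_SF$ be its gradient in the spherical variable $y/|y|$. On harmonics of degree $\ell$, the Laplacian of $S^{k-2}$ has eigenvalue $-\ell(\ell+k-3)$. The left-hand side of (9) is therefore $\int_{\mathbb R^k}|\nabla_SF|^2$.

Consider the $3\times k$ matrix $M(\mathbf t)$ with rows $\mathbf 1$, $\mathbf t$ and $\nabla F(\mathbf t)$. Orthogonalizing its rows gives vectors of lengths $\sqrt k$, $|y|$ and $|\nabla_SF|/|y|$. Hence

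$$\det(MM^*)=k\,|\nabla_SF|^2 .$$

By the Cauchy–Binet formula, this determinant is also the sum of the squared moduli of the $\binom k3$ minors of order three. The minor on the first three columns is

$$\det\begin{pmatrix}f(t_1)&f(t_2)&f(t_3)\\ t_1f(t_1)&t_2f(t_2)&t_3f(t_3)\\ f'(t_1)&f'(t_2)&f'(t_3)\end{pmatrix}\prod_{j>3}f(t_j).$$

Expanding the determinant shows that its squared $L^2$ norm is

$$6\det\operatorname{Gram}(f,tf,f')\,\|f\|^{2k-6}=6\,\delta(f)\,\|f\|^{2k}.$$

All the minors contribute equally, and $\frac6k\binom k3=(k-1)(k-2)$. ∎

### C. Exact Formula for the Loss

For $0<q<1$, define

$$x_{\gamma,q}=A_{\gamma,\sqrt q}\,x,\qquad e(\gamma,q)=\|x_{\gamma,q}\|^2\in(0,1].$$

The coefficients of $x_{\gamma,q}$ in the basis $(U_\gamma h_n)$ decay geometrically. It is thus a nonzero Schwartz function, and it depends continuously on $(\gamma,q)$ in the Schwartz topology.

Define a positive measure $\nu$ on $(0,1]$ by requiring, for all Borel functions $\phi\ge0$,

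$$\int\phi\,d\nu=\int_0^1\!\!\int\big[\phi(e)+q^{-3}\phi(qe)\big]\,\delta(x_{\gamma,q})\,d\mu(\gamma)\,(1-q)(1-q^2)\frac{dq}q,\tag{10}$$

where $e=e(\gamma,q)$. This measure depends on $x$ but not on $k$.

*Proposition 1:* For every integer $k\ge4$,

$$\int v^k\,d\nu(v)=\frac{2\,(1-p_{k,0})}{k(k-1)(k-2)}.\tag{11}$$

*Proof:* Since $A_{\gamma,\sqrt q}^{\otimes k}$ commutes with $P_\ell$,

$$\|P_\ell x_{\gamma,q}^{\otimes k}\|^2=\langle A_{\gamma,q}^{\otimes k}P_\ell x^{\otimes k},P_\ell x^{\otimes k}\rangle .$$

Apply Lemma 2 to $x_{\gamma,q}$, integrate over $\gamma$, and use Lemma 1 with $F=P_\ell x^{\otimes k}$. This gives

$$(1-q)(1-q^2)\int e^k\,\delta(x_{\gamma,q})\,d\mu=\frac{2}{k(k-1)(k-2)}\sum_{\ell\ge1}\frac{\ell(\ell+k-3)}{2\ell+k-3}\,q^\ell\,p_{k,\ell}.$$

Integrate both sides against $(1+q^{k-3})\,dq/q$. By (10), the left-hand side becomes $\int v^k\,d\nu$. On the right-hand side, every coefficient cancels, because

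$$\int_0^1q^\ell(1+q^{k-3})\frac{dq}q=\frac1\ell+\frac1{\ell+k-3}=\frac{2\ell+k-3}{\ell(\ell+k-3)}.$$

The remaining sum is $\sum_{\ell\ge1}p_{k,\ell}=1-p_{k,0}$. All terms are nonnegative, so Tonelli's theorem justifies each interchange. ∎

### D. From Moments to Level Sets

*Proof of Theorem 1:* Direct integration gives, for $k>3$,

$$\int_0^1\lambda^{k-1}V_\star(\lambda)\,d\lambda=\frac2{k^2(k-3)}.\tag{12}$$

Combine this with (4), (6) and (11). For all integers $k\ge4$,

$$\int_0^1\lambda^{k}(V_\star-V_x)\frac{d\lambda}\lambda=\frac{(k-1)(k-2)}{k(k-3)}\int v^kd\nu=\Big(1+\frac2{k(k-3)}\Big)\int v^kd\nu.\tag{13}$$

The second term in the last factor is produced by a positive kernel:

$$\frac{2v^k}{k(k-3)}=\int_0^v\lambda^k\,\frac23\Big(\frac{v^3}{\lambda^3}-1\Big)\frac{d\lambda}{\lambda}.$$

Consequently, the two measures

$$(V_\star-V_x)(\lambda)\frac{d\lambda}\lambda\qquad\text{and}\qquad d\nu(\lambda)+\Big[\frac23\int_{(\lambda,1]}\Big(\frac{v^3}{\lambda^3}-1\Big)d\nu(v)\Big]\frac{d\lambda}\lambda$$

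on $(0,1]$ have the same moments of orders $4,5,\dots$. After multiplication by $\lambda^4$, both have finite total variation. By the Weierstrass approximation theorem, they are equal.

In particular, $d\nu=w(\lambda)\,d\lambda/\lambda$ for some $w\ge0$ that is locally integrable on $(0,1]$. Almost everywhere,

$$V_\star-V_x=w+Kw,\qquad Kw(\lambda):=\frac23\int_\lambda^1\Big(\frac{v^3}{\lambda^3}-1\Big)w(v)\frac{dv}v.\tag{14}$$

The right-hand side is nonnegative. Since $V_x$ is right-continuous, (7) follows for every $\lambda$. If $x=e^{i\theta}g_\gamma$, then $\nu=0$ by (11), and $V_x=V_\star$.

We now prove (8). The function $w_\star(\lambda)=(1/\lambda-1)^2$ satisfies, by direct integration,

$$(w_\star+Kw_\star)(\lambda)=\Big(\frac1\lambda-1\Big)^2+\frac23\int_\lambda^1\Big(\frac1{\lambda^3}-\frac1{v^3}\Big)(1-v)^2dv=V_\star(\lambda).\tag{15}$$

Put $z=w_\star-w$. Then $z\le w_\star$, and $V_x=z+Kz$ almost everywhere. On $(\rho,1)$ we have $V_x=0$, so

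$$|z(\lambda)|\le\rho^{-3}\int_\lambda^1|z(v)|\,dv .$$

Gronwall's lemma gives $z=0$ almost everywhere on that interval. It follows that

$$V_x(\lambda)\le\Big(\frac1\lambda-1\Big)^2+\frac23\int_\lambda^\rho\Big(\frac1{\lambda^3}-\frac1{v^3}\Big)(1-v)^2dv$$

for almost every $\lambda<\rho$, and then for every $\lambda<\rho$ by right-continuity. By (15), this bound equals the middle expression in (8). It is at most $\lambda^{-2}+\frac23\rho\lambda^{-3}\le\frac53\rho\lambda^{-3}$.

It remains to settle the equality case. If $\rho<1$, then (7) is strict for $\lambda<\rho$ by (8), and for $\lambda\ge\rho$ because $V_x(\lambda)=0$.

If $\rho=1$, there is a sequence $e^{i\theta_n}g_{\gamma_n}$ converging to $x$ in $L^2$. The energy densities of $g_\gamma$ in time and in frequency are Gaussian, with means $u$ and $\xi$ and variances $s^2/2$ and $(s^{-2}+c^2s^2)/2$. Along the sequence, both densities converge in $L^1$, so these means and variances stay bounded. Thus $\gamma_n$ stays in a compact subset of $(0,\infty)\times\mathbb R^3$. Passing to a subsequence gives $x=e^{i\theta}g_\gamma$. ∎

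## V. APPLICATIONS

### A. Sharp Norm and Concentration Inequalities

Inserting (7) into (4), with $k=p/2$, and using (12) gives the chirplet counterpart of Lieb's inequality.

*Corollary 1:* For every real $p>6$ and every $f\in L^2(\mathbb R)$,

$$\int|\langle f,g_\gamma\rangle|^p\,d\mu(\gamma)\le\frac{8}{p(p-6)}\,\|f\|^p.$$

Equality holds exactly for multiples of Gaussian chirp atoms. For $0<p\le6$, the integral diverges when $f=g$.

Theorem 1 also controls the energy $E_x$ itself on sets of finite volume. This gives the counterpart of the theorem of Nicola and Tilli [8].

*Corollary 2:* Let $\|x\|=1$, and let $S$ be a measurable set of parameters with $0<\mu(S)<\infty$. Define $\lambda$ by $V_\star(\lambda)=\mu(S)$. Then

$$\int_S|\langle x,g_\gamma\rangle|^2\,d\mu(\gamma)\le\frac{(1-\lambda)^2(1+2\lambda)}{3\lambda^2}.$$

Equality holds exactly when $x$ is a chirp atom, up to a phase, and $S=\{E_x>\lambda\}$, up to a null set.

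*Proof:* We have

$$\int_SE_x\,d\mu\le\lambda\mu(S)+\int(E_x-\lambda)_+\,d\mu\le\lambda V_\star(\lambda)+\int_\lambda^1V_\star(v)\,dv.$$

Integrating by parts turns the last expression into $\frac23\int_\lambda^1(v^{-3}-1)\,dv$, which is the stated value.

By Theorem 1, the second inequality is an equality exactly for chirp atoms. Equality in the first requires $\{E_x>\lambda\}\subset S$ up to a null set. For a chirp atom these two sets have the same volume, so they must coincide, and this choice does give equality. ∎

### B. Good Atoms in the Sampled Dictionary

*Corollary 3:* There is a constant $C$, depending only on $a,\Delta u,\Delta\xi,\Delta c$, such that for every unit signal $x$ and every $\lambda>0$,

$$\#\{\gamma\in\Gamma^+:\ |\langle x,g_\gamma\rangle|^2>\lambda\}\le C\rho\,\lambda^{-3}.$$

For instance, at most $8C/\rho^2$ sampled atoms capture more than half as much energy as the best atom of the continuous dictionary. The duration and bandwidth of the signal do not enter this bound.

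*Proof:* Suppose that $\gamma$ and $\gamma\gamma'$ both lie in $\Gamma^+$, with $\gamma'$ close enough to the identity $(1,0,0,0)$. Then (3) gives successively $s'=1$, $u'=0$, $c'=0$ and $\xi'=0$. Hence the identity has a compact neighborhood $B$ whose translates $\gamma B$, $\gamma\in\Gamma^+$, are disjoint.

Use the complex coordinates $\tau=s^{-2}+ic$ and $\zeta=\tau u-i\xi$. Then $\langle x,g_\gamma\rangle$ is the holomorphic function $\int x(t)e^{-\tau t^2/2+\zeta t}dt$, multiplied by a smooth nonvanishing factor that does not depend on $x$. The mean value inequality therefore bounds $|\langle x,g\rangle|^2$ by a constant $C_0$ times the average of $E_x$ over $B$. Applying this to $U_\gamma^*x$ gives

$$E_x(\gamma)\le\frac{C_0}{\mu(B)}\int_{\gamma B}E_x\,d\mu .$$

Put $\lambda'=\lambda/(2C_0)$. Each grid point with $E_x(\gamma)>\lambda$ then satisfies $\int_{\gamma B}(E_x-\lambda')_+\,d\mu\ge\lambda'\mu(B)$. By (8), the sum of these integrals is at most

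$$\int_{\lambda'}^\infty V_x(v)\,dv\le\frac{5\rho}{6\lambda'^2}.$$

Dividing by $\lambda'\mu(B)$ proves the claim. ∎

### C. Low Thresholds

Letting $\lambda\to0$ in Theorem 1 recovers a known sharp inequality. Let $x\in L^1\cap L^2$ have unit norm, and put

$$X(\eta,c)=\int x(t)\,e^{-i(\eta t+ct^2/2)}\,dt.$$

Substitute $s=\sigma/\lambda$, $u=sb$ and $\xi=\eta+cu$. Then $d\mu=\lambda^{-3}\sigma^2\,d\sigma\,db\,d\eta\,dc/(4\pi^2)$. By dominated convergence,

$$\frac{E_x(\gamma)}\lambda\longrightarrow\frac{e^{-b^2}|X(\eta,c)|^2}{\sigma\sqrt\pi}\qquad(\lambda\to0).$$

Fatou's lemma and (7) now give

$$\frac1{12\sqrt3\,\pi^3}\iint|X|^6\,d\eta\,dc\le\liminf_{\lambda\to0}\lambda^3V_x(\lambda)\le\frac29.$$

Thus $\iint|X|^6\le8\pi^3/\sqrt3$, which is attained by $x=g$. This is the sharp one-dimensional Strichartz inequality [14], [15].

## VI. COMMENTS

It is natural to expect that the atoms of any Gaussian dictionary are extremal for that dictionary. This fails for the multiscale Gabor dictionary, which consists of the atoms with $c=0$. Its uniform measure is $ds\,du\,d\xi/(2\pi s)$. The following is proved in Appendix B.

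*Proposition 2:* Let $2<p<\infty$. No Gabor atom maximizes

$$G_p(x)=\int|\langle x,g_{(s,u,\xi,0)}\rangle|^p\,\frac{ds\,du\,d\xi}{2\pi s}$$

among unit signals. In particular, the level sets of a Gabor atom in this dictionary cannot have maximal volume at every threshold.

We have not identified the extremal signals for $G_p$. We do not claim that (8) is optimal for a prescribed $\rho<1$, and we have not optimized the constant in Corollary 3. Our sharp results concern complex atoms in continuous time. Real-valued atoms and signals of several variables are not treated.

## VII. CONCLUSION

Among signals of unit energy, Gaussian chirps have the largest volume of well-correlated chirp atoms at every threshold, and they are the only signals that attain it. The proof writes the loss in all the even-exponent bounds through a single positive measure, built from the uncertainty principle applied to filtered copies of the signal. The sharp $L^p$ bounds for all $p>6$ and the optimal concentration inequality follow by integration.

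## APPENDIX A
## PROOF OF THE AVERAGING LEMMA

In the coordinates of Section III,

$$\sum_j(t_j-u)=\sqrt k\,(y_0-\sqrt ku),\qquad\sum_j(t_j-u)^2=(y_0-\sqrt ku)^2+|y|^2 .$$

Hence

$$U_\gamma^{\otimes k}=U_{(s,\sqrt ku,\sqrt k\xi,c)}\otimes W_{s,c},\qquad W_{s,c}H(y)=s^{-(k-1)/2}H(y/s)\,e^{ic|y|^2/2}.$$

At the identity parameter, $A_{\gamma,q}^{\otimes k}=q^{\mathcal N}$, where $\mathcal N=\frac12(-\Delta+|\mathbf t|^2-k)$ is invariant under rotations. We use the standard Hermite–Laguerre eigenbasis of $\mathcal N$ (see [19]):

$$h_n(y_0)\,\varphi_{j,\ell}(|y|)\,Y(y/|y|),\qquad\text{with eigenvalue }n+2j+\ell.$$

Here $Y$ runs over an orthonormal basis of spherical harmonics of degree $\ell$. The radial function $\varphi_{j,\ell}(r)$ is the normalized multiple of $r^\ell L_j^\alpha(r^2)e^{-r^2/2}$, with

$$\alpha=\ell+\frac{k-3}2>0.$$

Since $W_{s,c}$ acts only on the radial factor, $A_{\gamma,q}^{\otimes k}$ commutes with $P_\ell$. Moreover,

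$$\langle A_{\gamma,q}^{\otimes k}F,F\rangle=\sum_{n,j,\ell,Y}q^{n+2j+\ell}\,\big|\big\langle F,\ U_{(s,\sqrt ku,\sqrt k\xi,c)}h_n\otimes W_{s,c}(\varphi_{j,\ell}Y)\big\rangle\big|^2.\tag{16}$$

We integrate each squared inner product separately.

*Time and frequency.* By Plancherel's formula for the windowed Fourier transform, integration against $du\,d\xi/(2\pi)$ gives

$$\frac1k\int_{\mathbb R}\big|\langle F(y_0,\cdot),W_{s,c}(\varphi_{j,\ell}Y)\rangle\big|^2\,dy_0 .$$

*Scale and chirp rate.* The map $\varphi\mapsto\psi(v)=2^{-1/2}v^{(k-3)/4}\varphi(\sqrt v)$ is unitary from $L^2(r^{k-2}dr)$ onto $L^2(0,\infty)$. It turns $W_{s,c}$ into $\psi\mapsto s^{-1}\psi(v/s^2)e^{icv/2}$, and $\varphi_{j,\ell}$ into

$$\psi_j(v)=\Big(\frac{j!}{\Gamma(j+\alpha+1)}\Big)^{1/2}v^{\alpha/2}L_j^\alpha(v)\,e^{-v/2}.$$

For $f\in L^2(0,\infty)$, Plancherel's formula in $c$ yields

$$\iint|\langle f,W_{s,c}\psi_j\rangle|^2\,\frac{s\,ds\,dc}{2\pi}=2\iint|f(v)|^2\,|\psi_j(v/s^2)|^2\,dv\,\frac{ds}s=\|f\|^2\int_0^\infty|\psi_j(v)|^2\frac{dv}v .$$

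The last integral equals $1/\alpha$. Indeed, $L_j^\alpha=\sum_{i\le j}L_i^{\alpha-1}$, so orthogonality of the Laguerre polynomials gives

$$\int_0^\infty v^{\alpha-1}L_j^\alpha(v)^2e^{-v}dv=\sum_{i=0}^j\frac{\Gamma(i+\alpha)}{i!}=\frac{\Gamma(j+\alpha+1)}{\alpha\,j!}.$$

After summation over $Y$, the terms of (16) with given $n,j,\ell$ therefore integrate to $q^{n+2j+\ell}\|P_\ell F\|^2/(k\alpha)$. Summing the geometric series in $n$ and $j$ proves (5). ∎

## APPENDIX B
## THE MULTISCALE GABOR DICTIONARY

We prove Proposition 2. The functional $G_p$ is invariant under translation, modulation and unitary dilation, so it suffices to consider the atom $g$. For $r>0$, let $f_r=g_{(r,0,0,0)}$ and $b_r=1/(r^2+s^2)$. A Gaussian integral gives

$$F_r:=\langle f_r,g_{(s,u,\xi,0)}\rangle=\sqrt{2rsb_r}\,\exp\Big[-\frac{b_r}2\big(u^2+r^2s^2\xi^2-2is^2u\xi\big)\Big].$$

In particular, $\langle f_r,g\rangle=\sqrt{2r/(1+r^2)}$ and

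$$G_p(f_r)=G_p(g)=\frac2p\int_0^\infty\Big(\frac{2s}{1+s^2}\Big)^{p/2-1}\frac{ds}s<\infty .$$

If $g$ were a maximizer, the derivative of $G_p(g+\varepsilon f_r)/\|g+\varepsilon f_r\|^p$ would vanish at $\varepsilon=0$. The quantity

$$I(r)=\frac1{\langle f_r,g\rangle}\,\Re\int|F_1|^{p-2}\,\overline{F_1}\,F_r\,\frac{ds\,du\,d\xi}{2\pi s}$$

would then equal $G_p(g)$ for every $r$. This integral converges absolutely, by Hölder's inequality.

Put $m=p-1$. The integral over $(u,\xi)$ is Gaussian, with determinant

$$s^2(mb_1+b_r)(mb_1+r^2b_r)+s^4(b_r-b_1)^2=p\,s^2b_1^2\,b_r\big[r^2(m+s^2)+1+ms^2\big].$$

With $\theta=r^2/(1+r^2)\in(0,1)$, we obtain

$$I(r)=\int_0^\infty\frac{\kappa(s)\,ds}{\sqrt{\theta(m+s^2)+(1-\theta)(1+ms^2)}},$$

where $\kappa(s)>0$ does not depend on $r$. The expression under the root is affine in $\theta$, with slope $(p-2)(1-s^2)$. The integrand is therefore strictly convex in $\theta$ for every $s\ne1$. Hence $I$ is strictly convex in $\theta$ and cannot be constant. ∎
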